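# How Fast Does the Global Scale Mix? Limiting Autocorrelations of Blocked MCMC for the Horseshoe Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global shrinkage parameter is known to mix slowly in Gibbs samplers for the horseshoe. Johndrow, Orenstein and Bhattacharya proposed updating it with the coefficients integrated out, and reported autocorrelations that were insensitive to dimension. We determine the limit of these autocorrelations for sparse regressions with $p$ nearly orthogonal predictors, $s$ clearly detectable signals, and possibly far fewer than $p$ observations. At lag $(p/s)^\alpha$ the limit is $1-\sqrt\alpha$, and the slow decay is caused by the null coefficients. The integrated autocorrelation time has order $p/(s\log^2p)$, against $p/s$ without blocking. Blocking therefore gains a factor of order $\log^2p$, whether the global parameter is updated by a Metropolis step or drawn directly. Direct draws combined with one extra sweep of cost $O(Np)$ reduce the integrated autocorrelation time to $O(\sqrt{\log p})$.

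## 1. Introduction

Genome-wide association studies lead to regressions with many more predictors than observations and few nonzero effects. A standard Bayesian model for a response $z\in\mathbb R^N$ and an $N\times p$ design $W$ is the horseshoe [7]:
$$
z\sim \mathrm N(W\beta,\sigma^2I_N),\qquad \beta_j\sim \mathrm N(0,\sigma^2\xi^{-1}\eta_j^{-1}),\qquad \sigma^2\sim\mathrm{InvGamma}(\omega/2,\omega/2).
$$
Here $\xi^{-1/2}$ and the $\eta_j^{-1/2}$ are independent standard half-Cauchy variables. The global precision $\xi$ sets the overall sparsity, and its full conditional update mixes poorly [13].

Johndrow, Orenstein and Bhattacharya [12] addressed this by updating $(\xi,\sigma^2,\beta)$ as a block. They plotted the improved autocorrelation function of $\log\xi$ and found little empirical dependence of the mixing on $p$. Direct draws have since been proposed in place of their Metropolis step for $\xi$ [5, 8]. We ask what this autocorrelation function converges to as $p$ grows, and how much blocking gains.

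The existing theory does not answer these questions. Geometric ergodicity is known [4, 5, 12], but those results do not identify the dependence on dimension. The dimension-free bounds of [1] for hierarchical models concern data generated at a fixed hyperparameter, whereas in sparse problems the global scale tends to zero. In a related model, [15] shows that updating a global scale only from its full conditional forces a spectral gap of order at most the reciprocal of the dimension. This is the obstruction that blocking was designed to remove.

We find a second obstruction, which blocking does not remove. Informally, a null coefficient with $z$-score $y$ occasionally enters a mode away from zero and stays there for about $e^{y^2/2}$ iterations. Over shorter periods it acts on $\xi$ like a true signal. Over $(p/s)^\alpha$ iterations there are about $A=s(\alpha^{-1/2}-1)$ such frozen nulls. Their number explains a fraction $A/(s+A)=1-\sqrt\alpha$ of the posterior variance of $\log\xi$.

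We prove that $1-\sqrt\alpha$ is the limiting autocorrelation, with $\xi$ and $\sigma^2$ both sampled and no truncation of the prior. We then give matching upper and lower bounds on integrated autocorrelation times, and a modification that removes the polynomial dependence on $p$.

The proofs combine a two-scale argument in the style of [10] with one-dimensional resistance estimates familiar from metastability [6]. The order of the global scale, and the constant $(2/\pi)^{3/2}$ in its score, were found for normal means in [14].

## 2. Algorithms

All conditional distributions are under the posterior $\nu$.

### 2.1 Blocked algorithm

The exact algorithm of [12], with kernel $\mathcal P$, has three steps.

1. Draw $\eta\mid\beta,\sigma^2,\xi$.
2. Update $\log\xi$ by Gaussian random walk Metropolis with a fixed proposal variance, targeting $\xi\mid\eta$.
3. Draw $(\sigma^2,\beta)\mid\eta,\xi$.

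The *direct* version draws $\xi\mid\eta$ exactly in step 2. Our results for $\mathcal P$ hold for both versions.

### 2.2 Unblocked algorithm

The kernel $\mathcal P_{\rm un}$ replaces step 2 by a draw from $\xi\mid\eta,\beta,\sigma^2$. This is the scheme of [13] with exact conditional draws.

### 2.3 Swept algorithm

The kernel $\mathcal P_{\rm sw}$ first draws $\beta_j\mid\beta_{-j},\sigma^2,\xi$ for $j=1,\dots,p$, with $\eta$ integrated out. It then takes one step of the direct version of $\mathcal P$. Updating coefficients with the local scales integrated out is an established idea [11]. If the residual $z-W\beta$ is kept current, the sweep costs $O(Np)$ operations and $p$ univariate draws.

## 3. Theoretical results

Let $z=W\beta^*+\sigma^*\varepsilon$ with $\varepsilon\sim\mathrm N(0,I_N)$, and with $\sigma^*$ and $\omega$ fixed. The columns $w_j$ of $W$ have norm $\sqrt N$. Put
$$
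\theta^*=\sqrt N\beta^*/\sigma^*,\quad S=\{j:\theta_j^*\ne0\},\quad s=|S|,\quad D=\|\theta^*\|_2^2,\quad \mu=\max_{j\ne k}|w_j'w_k|/N .
$$

**Assumption 3.1.** As $p\to\infty$, we have $N\le p$ and
$$
s\ge(\log p)^6,\qquad \min_{j\in S}|\theta_j^*|\ge3\sqrt{\log p},\qquad D^{10}(\mu+N^{-1/2})\to0 .
$$

For example, a normalized Gaussian design with $N=p^c$, $0<c\le1$, qualifies when $s$ and the $|\theta_j^*|$ are at most a small power of $p$. Every signal is well above the detection threshold.

All results below are under Assumption 3.1 and hold on an event for $z$ whose probability tends to one. Chains are stationary. Let $\rho(k)$ be the lag-$k$ autocorrelation of $\log\xi$.

### 3.1 The autocorrelation function

**Theorem 3.2.** *For the blocked algorithm,*
$$
\sup_{k\ge D^5}\left|\rho(k)-\Big(1-\sqrt{\frac{\log k}{\log(p/s)}}\Big)_+\right|\longrightarrow0 .
$$
*If $D=p^{o(1)}$, the supremum may be taken over all $k\ge1$.*

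The limit does not involve $N$, the design, the signal sizes or the proposal variance.

### 3.2 The gain from blocking

For a kernel $P$ and a function $F$ with autocorrelations $\rho_F$, define
$$
T_n(P,F)=\sum_{k\ge0}(1-1/n)^k\rho_F(k).
$$
This is the integrated autocorrelation time at run length $n$. Indeed, over a run of independent geometric length with mean $n$, the sum of the centered values of $F$ has variance $n(2T_n-1)\operatorname{var}F$.

**Theorem 3.3.** *Fix $K\ge1$. Uniformly for $p/s\le n\le p^K$,*
$$
T_n(\mathcal P,\log\xi)\asymp\frac{p}{s\log^2p},\qquad T_n(\mathcal P_{\rm un},\log\xi)\asymp\frac ps .
$$

The autocorrelations of $\mathcal P$ are nonnegative, so its lower bound also holds for the full sum $\sum_k\rho(k)$.

### 3.3 Removing the slow modes

**Theorem 3.4.** *In the same range of $n$,*
$$
T_n(\mathcal P_{\rm sw},F)\lesssim\sqrt{\log p}
$$
*for $F=\log\xi$, and for every function $F(\beta,\sigma^2,\xi)$ with $\sup|F|\le p^K\operatorname{sd}(F)$.*

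## 4. Analysis of computational cost

A step of $\mathcal P$ costs $O(N^2p)$, so the sweep does not change the order of the cost per step. The comparison of the three algorithms therefore rests on the variance of time averages.

**Corollary 4.1.** *Let $D=p^{o(1)}$, and let $b=p^{\alpha+o(1)}$ with $0\le\alpha<1$. Under $\mathcal P$, the average of $b$ consecutive values of $\log\xi$ has variance $(1-\sqrt\alpha+o(1))\operatorname{var}(\log\xi)$.*

*Proof.* The variance ratio is the average of $\rho(|i-j|)$ over $1\le i,j\le b$. By Appendix D.2, $\rho$ is nonnegative and nonincreasing. Hence for $\alpha>0$ and fixed $\epsilon>0$ the ratio lies between $\rho(b)$ and $\rho(\lceil\epsilon b\rceil)+2\epsilon+1/b$. For $\alpha=0$ it lies between $\rho(b)$ and 1. Apply Theorem 3.2. ∎

Thus $p^\alpha$ iterations are worth about $1/(1-\sqrt\alpha)$ independent draws. For example, $\sqrt p$ iterations are worth about $3.4$.

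This behavior is easy to miss in simulations. An effective sample size computed from batches of length $b$ cannot fall much below $n/b$, however slowly the chain mixes. In [12] the batch length is $n^{1/3}$. For their genetic application this floor is about 860, and the smallest reported effective sample size is 893.

## 5. Discussion

Blocking removes the dependence between $\xi$ and $\beta$. It leaves the dependence between $\xi$ and the set of nulls that currently look like signals, and this accounts for almost the whole of the factor $p/s$. The sweep refreshes that set in one step.

Our results are asymptotic, and we have not optimized the exponents in Assumption 3.1. They do not cover strongly correlated designs, $z$-scores of order $\sqrt N$, burn-in, or the thresholded algorithm of [12]. In particular, they do not predict the numerical values in the simulations of [12]. They do show that the insensitivity to $p$ observed there is not a general property of the blocked algorithm.

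## Appendix A. Preliminaries

### A.1 Notation and standard facts

Put $\zeta=\sqrt{2\log(p/s)}$ and $\Lambda=D\log^3p$. For large $p$,
$$
(\log p)^7\le s\log p\le D\le p^{1/20},\qquad \zeta^2\asymp\log p,\qquad \Lambda^3=o(D^5).
$$
A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(p^{-C})$ for every $C$. A function is *tame* if it is bounded by a fixed power of $p$. We write $Z$ for a standard normal variable and $\bar\Phi$ for its upper tail.

We use the coordinates
$$
X=W/\sqrt N,\quad \theta=\sqrt N\beta/\sigma,\quad \tau=\sqrt{N/\xi},\quad \ell=\log\tau,\quad \gamma_j=\tau^2/\eta_j,\quad u_j=\frac{\gamma_j}{1+\gamma_j}.
$$
Let $\hat\sigma^2=(\|z\|^2+\omega)/(N+\omega)$, $\chi=\hat\sigma/\sigma$ and $y=X'z/\hat\sigma$. Then
$$
d\nu\propto\exp\big(\chi\, y'\theta-\|X\theta\|^2/2\big)\,d\Pi. \tag{1}
$$
Under $\Pi$, the triple $(\theta,\eta,\ell)$ has its prior law, and $(N+\omega)\chi^2$ is an independent chi-squared variable with $N+\omega$ degrees of freedom.

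We use two published facts. First, the prior density of $\theta_j$ given $\tau$ satisfies [7, Theorem 1]
$$
\psi_\tau(t)\asymp\tau^{-1}\log(1+\tau^2/t^2). \tag{2}
$$
Second, if $Y$ has density $e^{-U}$ on an interval, with $U''\ge c>0$, then [2]
$$
\operatorname{var}F(Y)\le c^{-1}E F'(Y)^2,\qquad \log Ee^{a(Y-EY)}\le a^2/(2c). \tag{3}
$$
This applies to $\chi$ under $\Pi$ with $c=N$.

### A.2 The data

Define $t_*$ by $p\bar\Phi(t_*)=s/\zeta^2$. Then $t_*\sim\zeta$ and $e^{t_*^2/2}\asymp p\zeta/s$.

**Lemma A.1.** *With probability tending to one, $|y_j|\ge2\sqrt{\log p}$ on $S$, $|y_j|\le2\sqrt{\log p}$ off $S$, $\sum_Sy_j^2\le2D$, and*
$$
\#\{j\notin S:|y_j|>t\}=2p\bar\Phi(t)\,(1+O(\zeta^{-2}))\quad\text{uniformly for }0\le t\le t_*. \tag{4}
$$

*Proof.* The coordinates of $e=X'\varepsilon$ are standard normal, with correlations at most $\mu$ in absolute value. With probability tending to one,
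$$
\max_j|e_j|\le\sqrt{3\log p},\qquad \max_{j\in S}|e_j|\le\tfrac12\sqrt{\log p},\qquad \hat\sigma/\sigma^*=1+O(\sqrt{D/N}).
$$
On this event $|y_j-\theta_j^*-e_j|\lesssim D(\mu+N^{-1/2})=o(D^{-9})$, which gives the first three claims.

On $[-\sqrt{3\log p},\sqrt{3\log p}]^2$, the density of $(e_j,e_k)$ is $1+O(\mu\zeta^2)$ times the product density. So for $t\le t_*+1/\zeta$, the number of $j\notin S$ with $t<|e_j|\le\sqrt{3\log p}$ has relative variance $O(\zeta^2/s+\mu\zeta^2)$.

Apply Chebyshev's inequality with relative error $\zeta^{-2}$ on a grid of mesh $\zeta^{-3}$. The total failure probability is $O(\zeta^{10}(1/s+\mu))=o(1)$. Between grid points $\bar\Phi$ changes by a factor $1+O(\zeta^{-2})$, so (4) follows by monotonicity. ∎

Integrating (4), every nonnegative nondecreasing $F$ satisfies
$$
\sum_{j\notin S}F(|y_j|\wedge t_*)=(1+O(\zeta^{-2}))\,p\,EF(|Z|\wedge t_*). \tag{5}
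$$

## Appendix B. One coordinate

Fix scalars $y$ and $\tau$, put $\bar y=1+|y|$, and suppose $\tau\bar y^2$ is sufficiently small. Give $\gamma$ the prior
$$
\Pi_\tau(d\gamma)=\frac{\tau\,d\gamma}{\pi\sqrt\gamma\,(\tau^2+\gamma)},
$$
let $\theta\mid\gamma\sim\mathrm N(0,\gamma)$, and use the likelihood $e^{y\theta-\theta^2/2}$. Expectations in this appendix are under the resulting posterior, in which $\theta\mid\gamma\sim\mathrm N(uy,u)$ with $u=\gamma/(1+\gamma)$. Define
$$
L=(1+\gamma)^{-1/2}e^{uy^2/2},\qquad m=\int L\,d\Pi_\tau,\qquad \varphi=2\gamma\,\partial_\gamma\log L=u\{y^2(1-u)-1\},
$$
$$
b(y)=\frac1\pi\int_0^\infty\frac{L-1}{\gamma^{3/2}}\,d\gamma=\frac1\pi\Big\{\int_0^1\frac{e^{uy^2/2}-1}{u^{3/2}}\,du-2\Big\}.
$$
The first formula for $b$ and Fubini's theorem give $Eb(Z)=0$. The second shows that $b$ increases in $|y|$ from $-2/\pi$, and that $b(y)\sim(2/\pi)e^{y^2/2}/y^2$. Finally, put
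$$
q=\frac{\tau b}{1+\tau b},\qquad \kappa(y)=\frac{e^{y^2/2}}{\bar y^2},\qquad r=1\wedge\tau\kappa,\qquad I=1\{|\theta|>1/\bar y\}.
$$

**Lemma B.1.**

1. $m=(1+\tau b)(1+O(\tau^2\bar y^2))\asymp1+\tau\kappa$ *and* $E\varphi=q+O(\tau^2\bar y^2)$.
2. $Eu+E\varphi^2\lesssim r$ *and* $E\sqrt u\lesssim r+\tau\log(1/\tau)$.
3. $P(I=0)=(1-q)(1+O(\tau\bar y))$ *and* $\operatorname{cov}(\varphi,I)=(1-q)(q+O(\tau\bar y^2))$.
4. $P(I\ne1\{\gamma\bar y^2>c\})\lesssim\tau\bar y$ *uniformly for* $c\in[1/2,2]$.

*Proof.* Both $\tau b$ and $\tau\partial_\tau m$ differ from $m-1=\int(L-1)\,d\Pi_\tau$ by at most $2\tau^2\int|L-1|\gamma^{-1}d\Pi_\tau$. Also $|L-1|\le|\log L|(L+1)\le\gamma\bar y^2(L+1)$ and $m\ge1/2$. Since $E\varphi=\tau\partial_\tau\log m$, part 1 follows.

The posterior density of $u$ is
$$
\frac{\tau}{\pi m}\,\frac{u^{-1/2}e^{uy^2/2}}{\tau^2+(1-\tau^2)u}\le\frac{\tau}{\pi m}u^{-3/2}e^{uy^2/2}.
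$$
Hence
$$
Eu+E\varphi^2\lesssim\frac\tau m\int_0^1u^{-1/2}\{1+y^2(1-u)\}^2e^{uy^2/2}du\lesssim\frac{\tau\kappa}m\asymp r.
$$
For $E\sqrt u$, split the integral at $u=\bar y^{-2}$. The lower part is $O(\tau\log(1/\tau))$ and the upper part is $O(\tau\kappa/m)$. This proves part 2.

By (2), $\psi_\tau(t)\lesssim\tau/t^2$. For $|t|\le1/\bar y$ we have $\cosh(yt)e^{-t^2/2}=1+O(\bar y^2t^2)$. Therefore $mP(I=0)=1+O(\tau\bar y)$. On $\{I=0\}$ the likelihood is bounded. Since $|\varphi|\le\bar y^2u$ and $\int u\,d\Pi_\tau\le\tau$, we get $E[|\varphi|;I=0]\lesssim\tau\bar y^2/m$. Part 3 follows from $\operatorname{cov}(\varphi,I)=P(I=0)E\varphi-E[\varphi;I=0]$.

For part 4, $P(I=0,\gamma\bar y^2>1/2)\lesssim\Pi_\tau(\gamma\bar y^2>1/2)\lesssim\tau\bar y$. When $\gamma\bar y^2\le2$, we have $L\lesssim1$ and $P(I=1\mid\gamma)\lesssim\gamma\bar y^2$. Integrating over this range again gives $O(\tau\bar y)$. ∎

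The next lemma says that the Gibbs sampler is fast within each of the two modes, and bounds the resistance between them.

**Lemma B.2.** *For bounded $g(\gamma)$, let $\mathcal E_1(g)=E\operatorname{var}(g\mid\theta)$ and $g_i=E[g\mid I=i]$. Then*
$$
E(g-g_I)^2\lesssim\bar y^2\,\mathcal E_1(g),\qquad (g_1-g_0)^2\lesssim\frac{m}{\tau\bar y}\,\mathcal E_1(g).
$$
*In particular, $\operatorname{var}g\lesssim\tau^{-1}\mathcal E_1(g)$.*

*Proof.* Put $a(t)=E[g\mid|\theta|=t]$. Differentiating gives $ta'(t)=-\operatorname{cov}(g,t^2/\gamma\mid|\theta|=t)$. Conditionally, $v=t^2/(2\gamma)$ has density proportional to $e^{-v}/(c+v)$ for some $c>0$. It is thus stochastically smaller than a standard exponential, so $Ev^2\le2$. With $\varrho$ the density of $|\theta|$, Cauchy–Schwarz gives
$$
\int t^2a'(t)^2\varrho(t)\,dt\le8\,\mathcal E_1(g). \tag{6}
$$
By (2), $\varrho\asymp\psi_\tau/m$ for $t\le1/\bar y$, and $t^2\varrho(t)\asymp(\tau/m)e^{|y|t-t^2/2}$ for $t\ge\tau$. Also $\Psi(t):=\int_0^t\psi_\tau\lesssim t\psi_\tau(t)$ for $t\le\tau$.

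*Within the modes.* We have $E(g-g_I)^2=\mathcal E_1(g)+E\operatorname{var}(a\mid I)$. The contribution of $I=0$ to the last term is $O(\mathcal E_1(g))$, by (6) and the Hardy inequalities
$$
\int_0^\tau(a-a(\tau))^2\psi_\tau\le4\int_0^\tau a'^2\,\frac{\Psi^2}{\psi_\tau},\qquad \int_\tau^{1/\bar y}\frac{(a-a(\tau))^2}{t^2}\le4\int_\tau^{1/\bar y}a'^2 .
$$
On $I=1$, use $\varrho\le\bar y^2t^2\varrho$ and apply (3) to the truncated Gaussian weight $e^{|y|t-t^2/2}$. This contribution is $O(\bar y^2\mathcal E_1(g))$.

*Between the modes.* Write $g_1-g_0=\int a'G$, where $G(t)=P(|\theta|<t\mid I=0)$ for $t<1/\bar y$ and $G(t)=P(|\theta|>t\mid I=1)$ otherwise. By (6) it suffices to show that $\int G^2/(t^2\varrho)\lesssim m/(\tau\bar y)$.

- On $(0,\tau)$, we have $G\lesssim t\psi_\tau$, which contributes $O(m)$.
- On $(\tau,\bar y)$, we have $G\le1$, which contributes $O(m/\tau)\int_0^{\bar y}e^{-|y|t+t^2/2}dt=O(m/(\tau\bar y))$.
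- On $(\bar y,\infty)$, we have $G\lesssim e^{-(t-|y|)^2/2}$, which contributes $O(me^{-y^2/2}/\tau)$.

The last assertion follows because $P(I=0)\lesssim1/m$. ∎

## Appendix C. The joint posterior

A subscript $j$ denotes a quantity of Appendix B evaluated at $y=y_j$. For $\tau\le D^5/p$, put
$$
M(\ell)=\ell+\sum_j\log(1+\tau b_j),\qquad c_0=(2/\pi)^{3/2}.
$$

### C.1 The global scale

Suppose $\tau\asymp s\zeta/p$. For $j\in S$ we have $m_j\gtrsim p$ and $q_j=1-O(1/p)$. For $j\notin S$ we have $r_j\asymp\tau\kappa(|y_j|\wedge t_*)$, because $\tau\kappa(t_*)\asymp1$. The functions $\kappa$, $\kappa^2$ and $\kappa^2/\bar y$ are comparable to increasing functions of $|y|$, so (5) gives
$$
\sum_jr_j\lesssim s\zeta,\qquad \sum_{j\notin S}r_j^2\lesssim\frac s{\zeta^2},\qquad \sum_{j\notin S}\frac{r_j^2}{\tau\bar y_j}\lesssim\frac p{\zeta^4}. \tag{7}
$$

Off $S$, $q_j=\tau b(|y_j|\wedge t_*)+O(r_j^2)$. Moreover, $E[b(Z);|Z|>t]\sim c_0/t$ as $t\to\infty$, and $b(t_*)\bar\Phi(t_*)=O(\zeta^{-3})$. Applying (5) to $b+2/\pi$ and using $Eb(Z)=0$, we obtain
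$$
M'(\ell)=1+\sum_jq_j=s-c_0p\tau/\zeta+o(s).
$$
Since $M$ is concave as a function of $\tau$, it has a unique maximizer $\ell_0=\log\tau_0$, and $\tau_0\sim s\zeta/(c_0p)$.

Let $\mathcal W=\{\ell:|\ell-\ell_0|\le\log p/\sqrt s\}$, an interval whose length tends to zero. On $\mathcal W$,
$$
M''=M'-1-\sum_jq_j^2=-s(1+o(1)). \tag{8}
$$
For fixed $\alpha\in(0,1)$, let $J_\alpha=\{j\notin S:|y_j|>\sqrt\alpha\,\zeta\}$. The same calculation gives, on $\mathcal W$,
$$
\sum_{J_\alpha}q_j(1-q_j)\sim c_0p\tau_0\Big(\frac1{\sqrt\alpha\,\zeta}-\frac1\zeta\Big)\sim s(\alpha^{-1/2}-1). \tag{9}
$$

### C.2 A reference measure

Define $\nu^\circ$ as follows. The variable $\ell$ has density proportional to $e^M$ on $\mathcal W$. Given $\ell$, the pairs $(\theta_j,\gamma_j)$ are independent, with the laws of Appendix B. The variable $\chi$ is independent of these and has its $\Pi$-law. A superscript $\circ$ refers to this measure. By (8) and (3),
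$$
\operatorname{var}^\circ\ell\sim1/s,\qquad \operatorname{var}^\circ F(\ell)\le(1+o(1))\,s^{-1}E^\circ F'(\ell)^2. \tag{10}
$$

**Lemma C.1.** *The event*
$$
\mathcal G=\{\ell\in\mathcal W,\ \|\theta\|_1\le D^4,\ |\chi-1|\le\log p/\sqrt N\}
$$
*has negligible complement under both $\nu$ and $\nu^\circ$, and $d\nu/d\nu^\circ=1+O(1/D)$ on $\mathcal G$. Under $\nu^\circ(\cdot\mid\ell)$, the events $\|\theta\|_1>D^4$ and $\sum_j\bar y_j^2u_j>\Lambda$ are negligible uniformly in $\ell\in\mathcal W$.*

*Proof.* Under $\nu^\circ(\cdot\mid\ell)$, the $\sqrt{u_j}$ are independent and lie in $[0,1]$. Their sum has mean $O(s\zeta^3)$ by Lemma B.1 and (7). By Chernoff's bound it is at most $s\log^2p$ outside a negligible event. The last assertion follows from Lemma A.1 and $\theta_j\mid\gamma_j\sim\mathrm N(u_jy_j,u_j)$. Together with (3), it shows that $\nu^\circ(\mathcal G^c)$ is negligible.

Now let $\mathcal L(\theta)$ be the factor in (1) integrated over $\chi$. By (3),
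$$
\log\mathcal L\le2\sqrt D\,\|\theta\|_1+4D\|\theta\|_1^2/N-\|X\theta\|^2/2. \tag{11}
$$
Restricting to $\tau\le p^{-4}$ and $\|\theta\|_1\le1/p$ shows that $\int\mathcal L\,d\Pi\ge p^{-5}$. Put $R=CD\log^2p$ with $C$ a large constant. We discard four regions in turn.

*(a) The region $B_1=\{\|\theta\|_1>R\|\theta\|_\infty\}$.* Its prior probability does not depend on $\tau$, so take $\tau=1$ and put $t=p/(D\log p)$. By (2) and Chernoff's bound, each of the events $\|\theta\|_\infty<t$ and $\sum_j(1\wedge|\theta_j|/t)>R$ has probability at most $e^{-cD\log p}$. Their union contains $B_1$.

We pass to the posterior as in [9]. Let $p_*$ be the true density of $z$, and let $p_0$ be its density when $\theta=0$ and $\sigma$ has its prior. By Fubini's theorem, $(p_0/p_*)\int_{B_1}\mathcal L\,d\Pi$ has $p_*$-expectation $\Pi(B_1)$. Restricting the integral defining $p_0$ to $|\sigma-\sigma^*|\le1/N$ gives $\log(p_*/p_0)\le O_P(D)$. By Markov's inequality, $\nu(B_1)$ is negligible with probability tending to one.

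*(b) The region $\|\theta\|_1>D^4$ outside $B_1$.* Here
$$
\|X\theta\|\ge\|X'X\theta\|_\infty\ge\|\theta\|_\infty-\mu\|\theta\|_1\ge\|\theta\|_1/(2R).
$$
So (11) gives $\log\mathcal L\le-\|\theta\|_1^2/(16R^2)\le-D^5$.

*(c) The region $\|\theta\|_1\le D^4$, $\tau>D^5/p$.* Markov's inequality for $e^{-\|\theta\|_1}$ and (2) bound its prior probability by $e^{D^4-cD^5}$. On this region $\log\mathcal L\le3D^{9/2}$.

*(d) The region $\|\theta\|_1\le D^4$, $|\chi-1|>\log p/\sqrt N$.* Given such a $\theta$, the posterior of $\chi$ satisfies (3) with $c=N$ and has mean $1+o(N^{-1/2})$. So this region is also negligible.

On what remains, the factor in (1) equals $(1+O(1/D))\prod_je^{y_j\theta_j-\theta_j^2/2}$. To the same relative accuracy, $\prod_jm_j=\prod_j(1+\tau b_j)$, and the prior density of $\ell$ is proportional to $\tau$.

It remains to show that $e^M$ has negligible relative mass outside $\mathcal W$. By (8) and unimodality, $M\le M(\ell_0)-c\log^2p$ there. The range $p^{-2}\le\tau\le D^5/p$ has length $O(\log p)$ in $\ell$, and $M'\ge1/2$ for $\tau\le p^{-2}$. ∎

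Consequently, for tame $F$ and $G$,
$$
\begin{aligned}
EF^2&=(1+O(1/D))\,E^\circ F^2+\mathrm{negl},\\
\operatorname{cov}(F,G)&=\operatorname{cov}^\circ(F,G)+O(1/D)\operatorname{sd}^\circ(F)\operatorname{sd}^\circ(G)+\mathrm{negl}.
\end{aligned}\tag{12}
$$

Let $f$ be $\ell$ clipped to $\mathcal W$ and then standardized under $\nu$. It is tame. We have $\mathcal L\le(1+\|z\|^2/\omega)^{(N+\omega)/2}\le e^{p^2}$, and the prior of $\ell$ has exponential tails, so $E\ell^4=O(p^8)$. Clipping is therefore negligible in $L^2(\nu)$. Since $\log\xi=\log N-2\ell$, we may replace $\log\xi$ by $f$ in all three theorems. Unmarked norms and inner products below are in $L^2(\nu)$.

## Appendix D. Proof of Theorem 3.2

### D.1 The score of the local scales

The derivative in $\ell$ of the log density of $\eta$ under $\nu^\circ(\cdot\mid\ell)$ is
$$
V=\sum_j\big(\varphi_j-E^\circ[\varphi_j\mid\ell]\big).
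$$
By Lemma B.1 and (7), $E^\circ[V^2\mid\ell]\lesssim s\zeta$. Write $\mathcal E_\ell(g)=E^\circ[\operatorname{var}^\circ(g\mid\theta,\ell)\mid\ell]$. We treat two choices of a set $J$ of slow coordinates together:
$$
\begin{array}{lll}
J=J_\alpha: & A=s(\alpha^{-1/2}-1), & B=\Lambda^3+s\zeta(p/s)^\alpha;\\
J=\emptyset: & A=0, & B=p/\zeta^4 .
\end{array}
$$

**Lemma D.1.** *For $\ell\in\mathcal W$ and bounded $g(\eta)$,*
$$
|E^\circ[gV\mid\ell]|\le(1+o(1))\sqrt A\,\operatorname{sd}^\circ(g\mid\ell)+C\sqrt{B\,\mathcal E_\ell(g)},\qquad \operatorname{var}^\circ(g\mid\ell)\lesssim\tau_0^{-1}\mathcal E_\ell(g).
$$

*Proof.* In one coordinate,
$$
\operatorname{cov}(g,\varphi)=E[(g-g_I)\varphi]+(g_1-g_0)\operatorname{cov}(\varphi,I).
$$
By Lemmas B.1 and B.2, the square of the first term is $O(\bar y^2r\,\mathcal E_1(g))$.

For $j\in J$, we have $q_j/(\tau\bar y_j^2)\to\infty$. Since $(g_1-g_0)^2\operatorname{var}I\le\operatorname{var}g$, the square of the second term is at most $(1+o(1))q(1-q)\operatorname{var}g$. For $j\notin J$, Lemma B.2 bounds it instead by $Cr^2\mathcal E_1(g)/(m\tau\bar y)$.

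Apply these bounds to $g^{(j)}=E^\circ[g\mid\eta_j,\ell]$. The map $g\mapsto E^\circ[g\mid\theta,\ell]$ is a tensor product, so it sends distinct Hoeffding components of $g$ to orthogonal functions. Hence
$$
\sum_j\operatorname{var}g^{(j)}\le\operatorname{var}^\circ(g\mid\ell),\qquad \sum_j\mathcal E_1(g^{(j)})\le\mathcal E_\ell(g).
$$
The first inequality of the lemma now follows from Cauchy–Schwarz, (9), and
$$
\sum_j\bar y_j^2r_j+\sum_{j\notin J}\frac{r_j^2}{m_j\tau\bar y_j}\lesssim B.
$$
To check this bound, note that the first sum is $O(\Lambda)$, and each signal contributes $O(1)$ to the second. For the nulls use (7), together with $r_j/\tau\le(p/s)^\alpha$ when $j\notin S\cup J_\alpha$.

By Lemma B.2, each factor of the tensor product has squared norm at most $1-c\tau$ on centered functions. The product has the same bound, which gives the second inequality. ∎

### D.2 The blocked kernel

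We regard $\mathcal P$ as acting on functions $h(\theta,\chi,\ell)$. Let $g=E[h\mid\eta,\ell]$, and let $H$ be the kernel of step 2. Then $\langle h_1,\mathcal Ph_2\rangle=\langle g_1,Hg_2\rangle$.

The kernel $H$ is self-adjoint and positive semidefinite. For direct draws it is a projection. For Metropolis this is the argument of [3]: the rejection part is nonnegative, and the acceptance part is a product of two positive definite kernels, a Gaussian and $\min\{\nu(\eta,\ell),\nu(\eta,\ell')\}$.

Thus $\mathcal P$ is self-adjoint with spectrum in $[0,1]$, and $\rho$ is nonnegative and nonincreasing. Since $H$ fixes functions of $\eta$,
$$
\mathcal E(h):=\langle h,h-\mathcal Ph\rangle=\|h-g\|^2+\langle g,g-Hg\rangle\le E\operatorname{var}(h\mid\eta). \tag{13}
$$

**Lemma D.2.** *For tame $h$ and fixed $\alpha\in(0,1)$,*
$$
|\langle f,h\rangle|\le\Big(\sqrt{1-\sqrt\alpha}+o(1)\Big)\|h\|+C\sqrt{\{\Lambda^3+\zeta(p/s)^\alpha\}\,\mathcal E(h)}+\mathrm{negl}, \tag{14}
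$$
$$
\langle f,h\rangle^2\lesssim\frac p{s\zeta^4}\,\mathcal E(h)+\mathrm{negl}. \tag{15}
$$

*Proof.* We omit negligible terms. By (12) and (13), $E^\circ\mathcal E_\ell(g)\le E^\circ(g-h)^2\lesssim\mathcal E(h)$.

We first construct a function $\tilde g(\eta,\ell)$ with
$$
E^\circ(\tilde g-g)^2\lesssim\Lambda\,\mathcal E(h),\qquad E^\circ(\partial_\ell\tilde g)^2\lesssim\Lambda^3\mathcal E(h). \tag{16}
$$
For direct draws, take $\tilde g=E[g\mid\eta]$.

For Metropolis, let $|t|\le1/\Lambda$. Outside a $\nu^\circ$-negligible set, $\ell+t\in\mathcal W$ and $\sum_j\bar y_j^2u_j\le\Lambda$. Since $|\varphi_j|\le\bar y_j^2u_j$, we then have $\nu^\circ(\eta,\ell+t)\gtrsim\nu^\circ(\eta,\ell)$. By Lemma C.1, $\min\{\nu(\eta,\ell),\nu(\eta,\ell+t)\}\ge c\,\nu^\circ(\eta,\ell)$, up to an error with negligible integral. The proposal density is bounded below near zero, so
$$
\int_{|t|\le1/\Lambda}E^\circ\{g(\eta,\ell+t)-g(\eta,\ell)\}^2\,dt\lesssim\langle g,g-Hg\rangle.
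$$
Convolving $g$ in $\ell$ with a smooth bump density scaled to $[-1/\Lambda,1/\Lambda]$ gives (16).

Put $a=E^\circ[g\mid\ell]$ and $\tilde a=E^\circ[\tilde g\mid\ell]$. Then
$$
\tilde a'=E^\circ[\partial_\ell\tilde g\mid\ell]+E^\circ[(\tilde g-g)V\mid\ell]+E^\circ[gV\mid\ell].
$$
Apply (10) to $\tilde a$, and use (16) and Lemma D.1. With $\delta=C\sqrt{B\,\mathcal E(h)/s}$, this gives
$$
\operatorname{sd}^\circ a\le(1+o(1))\sqrt{A/s}\,\sqrt{\operatorname{var}^\circ g-\operatorname{var}^\circ a}+\delta .
$$
Rearranging,
$$
\operatorname{sd}^\circ a\le(1+o(1))\sqrt{A/(s+A)}\,\operatorname{sd}^\circ g+\delta .
$$
By (12),
$$
|\langle f,h\rangle|=|\operatorname{cov}(f,g)|\le(1+o(1))\operatorname{sd}^\circ a+O(1/D)\operatorname{sd}^\circ g.
$$
Taking $J=J_\alpha$ gives (14). Taking $J=\emptyset$ gives (15), because $\operatorname{var}^\circ g\lesssim\operatorname{var}^\circ a+\tau_0^{-1}\mathcal E(h)$ and $1/(\tau_0D^2)\lesssim p/(s\zeta^4)$. ∎

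### D.3 A slow observable

**Lemma D.3.** *Let $J\subset J_\alpha$ for some fixed $\alpha\in(0,1)$. Put $h_J=\sum_JI_j$, $F_J=\tau_0\zeta|J|$, and $A_J=\sum_Jq_j(1-q_j)$ evaluated at $\tau_0$. If $F_J\to0$ and $A_J\gtrsim s/\zeta^2$, then*
$$
\operatorname{cov}(f,h_J)\sim A_J/\sqrt s,\qquad \operatorname{var}h_J\sim A_J+A_J^2/s,\qquad \mathcal E(h_J)\lesssim F_J .
$$

*Proof.* By Lemma B.1, under $\nu^\circ(\cdot\mid\ell)$ the variable $h_J$ has mean $\sum_Jq_j+O(F_J)$ and variance $(1+o(1))A_J$. Since $\partial_\ell q_j=q_j(1-q_j)$, the derivative of $\sum_Jq_j$ is $(1+o(1))A_J$ throughout $\mathcal W$. The first two claims follow from (10) and (12).

The count $G=\sum_J1\{\eta_j<\tau_0^2\bar y_j^2\}$ depends only on $\eta$. Part 4 of Lemma B.1 and conditional independence give $E^\circ(h_J-G)^2\lesssim F_J+F_J^2$. Now apply (12) and (13). ∎

### D.4 Conclusion

By passing to subsequences, it suffices to consider $k\ge D^5$ with $\log k/\log(p/s)\to\alpha_0\in[0,\infty]$.

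*Upper bound.* This is trivial if $\alpha_0=0$. Otherwise take $0<\alpha<\alpha_0\wedge1$ and $h=\mathcal P^kf$. The spectral theorem gives $\|h\|^2\le\rho(k)$ and $\mathcal E(h)\le1/k$. By (14),
$$
\rho(k)\le\sqrt{(1-\sqrt\alpha)\,\rho(k)}+o(1),
$$
so $\limsup\rho(k)\le1-\sqrt\alpha$. Let $\alpha\uparrow\alpha_0\wedge1$.

*Lower bound.* This is trivial if $\alpha_0\ge1$. Otherwise take $\alpha_0<\alpha<1$ and $J=J_\alpha$. By (4), $F_J\lesssim s\zeta(p/s)^{-\alpha}\le s\zeta/D^5\to0$. Let $h$ be $h_J$ standardized. Lemma D.3 and (9) give $\langle f,h\rangle\to\sqrt{1-\sqrt\alpha}$ and $k\,\mathcal E(h)\to0$. Since $(1-x^{k/2})^2\le k(1-x)$ on $[0,1]$,
$$
\sqrt{\rho(k)}\ge\langle f,\mathcal P^{k/2}h\rangle\ge\langle f,h\rangle-\sqrt{k\,\mathcal E(h)} .
$$
Let $\alpha\downarrow\alpha_0$.

If $D=p^{o(1)}$, then $\rho(\lceil D^5\rceil)\to1$, and monotonicity covers the smaller lags. ∎

## Appendix E. Proof of Theorem 3.3

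For any of our kernels $P$, write $\mathcal E_P(h)=\langle h,h-Ph\rangle$. Then $2\mathcal E_P(h)\ge\|h\|^2-\|Ph\|^2$. Put $\lambda=1-1/n$ and $h=\sum_k\lambda^kP^kf$. This function is tame, and
$$
T_n=\langle f,h\rangle=\|h\|^2/n+\lambda\,\mathcal E_P(h). \tag{17}
$$

### E.1 Blocked algorithm

By (15) and (17), $T_n^2\lesssim p\,T_n/(s\zeta^4)+\mathrm{negl}$. This is the upper bound.

For the lower bound, take $J=\{j\notin S:|y_j|>t_*-1/\zeta\}$. By (4), $|J|\asymp s/\zeta^2$, and a fixed fraction of its members have $|y_j|\le t_*$. For these members $q_j(1-q_j)\asymp1$. Thus $A_J\asymp s/\zeta^2$ and $F_J\asymp s^2/p$. Cauchy–Schwarz for the symmetric form in (17), followed by Lemma D.3, gives
$$
T_n\ge\frac{\operatorname{cov}(f,h_J)^2}{\operatorname{var}(h_J)/n+\mathcal E(h_J)}\gtrsim\frac{s/\zeta^4}{s^2/p}=\frac p{s\zeta^4}.
$$

### E.2 Unblocked algorithm

The kernel $P=\mathcal P_{\rm un}$ is a product of three orthogonal projections, onto functions of $(\theta,\chi,\ell)$, $(\theta,\chi,\eta)$ and $(\eta,\ell)$. Apply them successively to $h$. The squared norms of the three increments sum to $\|h\|^2-\|Ph\|^2\le2\mathcal E_P(h)$. In particular, $h$ is within squared distance $6\mathcal E_P(h)$ of each of the three subspaces.

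*Upper bound.* Put $g=E[h\mid\eta,\ell]$ and $\tilde h=E[h\mid\theta,\chi,\eta]$. Up to negligible terms,
$$
E^\circ(\tilde h-g)^2+E^\circ\mathcal E_\ell(g)\lesssim\mathcal E_P(h).
$$
Under $\nu^\circ(\cdot\mid\ell)$, the score $U$ of $(\theta,\eta)$ is $\sum_j\theta_j^2/\gamma_j$ minus its mean. It satisfies $E^\circ[U\mid\eta,\ell]=V$. Also $E^\circ[U^2\mid\ell]\lesssim p$, since $\operatorname{var}(\theta_j^2/\gamma_j\mid\gamma_j)\le2+4u_jy_j^2$. Now
$$
\partial_\ell E^\circ[\tilde h\mid\ell]=E^\circ[(\tilde h-g)U\mid\ell]+E^\circ[gV\mid\ell].
$$
Combining (10), Lemma D.1 with $J=\emptyset$, and (12) gives $\operatorname{var}g\lesssim(p/s)\mathcal E_P(h)+\mathrm{negl}$. Since $T_n^2=\langle f,g\rangle^2\le\operatorname{var}g$, equation (17) yields $T_n\lesssim p/s$.

*Lower bound.* Given $(\theta,\chi,\eta)$, the log density of $t=\log\xi$ is, up to a constant,
$$
(p+1)t/2-ce^t-\log(1+e^t)
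$$
for some $c>0$. It is concave, and $ce^t\asymp p$ within distance one of its mode. Its variance is therefore $O(1/p)$, and so $E\operatorname{var}(f\mid\theta,\chi,\eta)\lesssim s/p$.

The function $f$ is fixed by the other two projections, so it is orthogonal to their increments. Hence $\langle f,h-Ph\rangle\lesssim\sqrt{s\,\mathcal E_P(h)/p}$, and
$$
1=\langle f,h-\lambda Ph\rangle\le T_n/n+C\sqrt{sT_n/p}.
$$
Since $n\ge p/s$, this gives $T_n\gtrsim p/s$. ∎

## Appendix F. Proof of Theorem 3.4

Write $P=\mathcal P_{\rm sw}=\mathcal S\mathcal P$, where $\mathcal S$ is the sweep and $\mathcal P$ is the direct version.

Consider a sweep from a state in $\mathcal G$ to a vector $\tilde\theta$ with $\|\tilde\theta\|_1\le D^4$. By (1), coordinate $j$ is drawn from the posterior of Appendix B, with $y_j$ replaced by some $\tilde y_j$ satisfying
$$
|\tilde y_j-y_j|\le|\chi-1||y_j|+2\mu D^4=o(D^{-6}).
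$$
The density of the sweep relative to $\nu^\circ(d\tilde\theta\mid\ell)$ is
$$
\prod_je^{(\tilde y_j-y_j)\tilde\theta_j}\,\frac{m(y_j)}{m(\tilde y_j)}.
$$
Since $|\partial_y\log m|=|y|\,Eu\lesssim\bar y\,r$, this is $1+o(1)$ uniformly, by (7).

Let $h$ be tame, and again omit negligible terms. The density bound and Lemma C.1 give
$$
\|\mathcal Ph\|^2-\|\mathcal S\mathcal Ph\|^2=\int\operatorname{var}_{\mathcal S(x,\cdot)}(\mathcal Ph)\,\nu(dx)\gtrsim E^\circ\operatorname{var}^\circ(\mathcal Ph\mid\chi,\ell).
$$
With $\tilde g=E[h\mid\eta]$, the spectral theorem gives
$$
\|h\|^2-\|\mathcal Ph\|^2\ge\mathcal E(h)=\|h-\tilde g\|^2\ge\|h-\mathcal Ph\|^2 .
$$
The two left sides sum to at most $2\mathcal E_P(h)$. Since $\chi$ is independent of $(\eta,\ell)$ under $\nu^\circ$, it follows that
$$
E^\circ\operatorname{var}^\circ(\tilde g\mid\ell)\lesssim\mathcal E_P(h).
$$

Next, $\partial_\ell E^\circ[\tilde g\mid\ell]=\operatorname{cov}^\circ(\tilde g,V\mid\ell)$ and $E^\circ[V^2\mid\ell]\lesssim s\zeta$. So (10) gives $\operatorname{var}^\circ E^\circ[\tilde g\mid\ell]\lesssim\zeta\,\mathcal E_P(h)$. By (12), we conclude that
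$$
\operatorname{var}h\lesssim\zeta\,\mathcal E_P(h)+\mathrm{negl}.
$$
Finally, apply (17) with any tame standardized function in place of $f$. Then $T_n^2\le\operatorname{var}h\lesssim\zeta T_n+\mathrm{negl}$, so $T_n\lesssim\zeta$. ∎
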